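\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\wait}{\langle\mathsf{wait}\rangle}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\last}{\mathsf{last}}

\title{On the largest progression-closed logic that translates into
  timed automata over finite words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  MITL can be translated into timed automata by grouping the clock
  values of a \emph{one-clock alternating timed automaton} (OCATA) into
  boundedly many intervals \cite{BEG13,BEG14}. We ask how much further
  any translation can go. By a \emph{logic} we mean a class of timed
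  languages closed under Boolean operations, inverse (possibly erasing)
  renamings, untimed future modalities evaluated at arbitrary instants,
  and \emph{progression} by one letter or one time unit. We prove that,
  over finite words, there is a largest logic whose languages are all
  accepted by timed automata. It is \emph{MITL with recursion}, and it
  coincides with OCATA with boundedly many intervals and with
  backward-deterministic timed automata. Over non-Zeno infinite words we
  do not identify a largest logic, but the finiteness property behind the
  theorem remains necessary. We also prove that the tree-like OCATA of
  \cite{BEG14} accept exactly those languages of non-Zeno infinite words
  that are accepted, together with their complements, by B\"uchi OCATA.
\end{abstract}

\section{Introduction}

To verify a system with automata, one translates the negation of its
specification into an automaton. For real-time systems the usual target
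is the \emph{timed automata} of Alur and Dill \cite{AD94}. These are not
closed under complement, so a logic with negation admits such a
translation only if its timing constraints are restricted. The best-known
restriction is MITL \cite{AFH96}, which forbids singular intervals.

Brihaye, Esti\'evenart and Geeraerts gave a simple account of why this
restriction works, first over finite words \cite{BEG13} and then over
infinite words \cite{BEG14}. They start from the \emph{one-clock
  alternating timed automaton} (OCATA) of a formula \cite{OW07}. It may
hold arbitrarily many clock values, but for MITL these can be grouped into
a bounded number of intervals. Over infinite words they also use the fact
that the automaton is \emph{tree-like} (a TOCATA), and hence can be
complemented. A recent satisfiability procedure for MITL rests on a
similar bounded merging \cite{BSV26}.

MITL has been extended many times without losing decidability: with
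automata \cite{W94,HRS98,Ho19}, with counting and Pnueli modalities
\cite{HR08}, and with regular expressions \cite{F18}. Each extension comes
with its own construction. This raises two questions. Is there a most
expressive logic that translates into timed automata? And is the grouping
of clock values only one technique among many, or does it cover every such
logic?

We answer both in the manner of Lindstr\"om \cite{L69}, by assuming
closure properties in place of a syntax. A \emph{logic}
(Definition~\ref{def:logic}) is a class of timed languages closed under
Boolean operations, inverse renamings that may erase letters, three
untimed future modalities, and \emph{progression}. Modalities may be
evaluated between events. Closure under progression \cite{BK98} means that
what remains to be checked after one letter, or after one time unit, is
again expressible. This is the unfolding principle behind tableaux and
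alternating automata. A logic is \emph{compilable} if each of its
languages is accepted by some nondeterministic timed automaton. The
translation need not be compositional, or even effective.

Our main result (Theorem~\ref{thm:main}) is that \emph{over finite words,
  a language belongs to a compilable logic if and only if it is definable
  in MITL with recursion}. These languages form a compilable logic
themselves, which is therefore the largest one. They are exactly the
languages of OCATA with boundedly many intervals, and exactly those of
timed automata that are deterministic when read from right to left. The
theorem fails if progression is dropped from the definition
(Proposition~\ref{prop:needed}). It concerns translations into timed
automata, not decidability in general.

In Section~\ref{sec:profiles} we introduce a semantic property called
\emph{finite index}, and show that the languages of finite index form a
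logic. In Section~\ref{sec:rec} we identify them, over finite words, with
the three formalisms above. Section~\ref{sec:max} contains the main step:
every language of a compilable logic has finite index. This step is also
valid over non-Zeno infinite words. The idea is to evaluate a language on
two slightly different copies of one word. If the language depended on
unboundedly many timestamps, comparing the copies would produce more
patterns than the logic can afford. Finally, Section~\ref{sec:tocata}
gives a converse to the other ingredient of \cite{BEG14}. Over non-Zeno
infinite words, any two disjoint B\"uchi OCATA languages are separated by
a TOCATA, so TOCATA capture all the OCATA languages that can be
complemented within OCATA.

Several ingredients come from earlier work. Fixed points were added to
metric logics, and related to OCATA, by Krishna, Madnani and Pandya
\cite{KMP18}. Timed automata that move backwards go back to Alur and
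Henzinger \cite{AH92}. Past MITL is known to be deterministic
\cite{MNP05,ACG25}. Up to reversing time, our theorem derives that
phenomenon from closure properties alone. Residuals up to retiming, and
their supports, were used to characterise deterministic timed languages by
Boja\'nczyk and Lasota \cite{BL12} and by Clemente, Lasota and
Pi\'orkowski \cite{CLP22}. Lemma~\ref{lem:support} and the passage from
finite index to determinism adapt their ideas. The separation theorem is a
timed analogue of Rabin's theorem for trees \cite{R70}, see also
\cite{KV99}. To the best of our knowledge, the maximality theorem and the
separation theorem are new.

\section{Preliminaries}

\paragraph{Basic notions.} A \emph{timed word} over a finite alphabet
$\Sigma$ is a finite or infinite sequence
$w=(\sigma_1,\tau_1)(\sigma_2,\tau_2)\ldots$ with $\sigma_i\in\Sigma$ and
$0\leq\tau_1\leq\tau_2\leq\cdots$. Infinite words are always non-Zeno,
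i.e.\ $\tau_i\to\infty$. We call $\tau_0=0$ the \emph{origin}. We work in
two settings. In the \emph{finite setting} all words are finite. In the
\emph{infinite setting} words may be finite or infinite, since erasing
letters can make a word finite. Sections~\ref{sec:profiles}
and~\ref{sec:max} apply to both, unless stated otherwise.

For $a\in\Sigma$, the word $a\cdot w$ is $w$ with the event $(a,0)$ put in
front. For $d\geq0$, the word $d\cdot w$ is $w$ with all timestamps
increased by $d$. In particular $d\cdot\varepsilon=\varepsilon$. A
\emph{prefix} $u=\alpha[t_0,\ldots,t_m]$ consists of
$\alpha=a_1\ldots a_m\in\Sigma^*$ and reals $t_0\leq\cdots\leq t_m\leq0$.
It has its origin at time $t_0$, has the letter $a_i$ at time $t_i$, and
ends at time $0$. Its \emph{duration} is $-t_0$. We let
\[
  u\cdot w=(t_1-t_0)\cdot a_1\cdot(t_2-t_1)\cdot a_2\cdots a_m\cdot(-t_m)\cdot w,
\]
which is $(-t_0)\cdot w$ when $m=0$, and we call $w$ a \emph{suffix} of
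$u\cdot w$. A suffix may thus start between two events. Prefixes are
composed in the obvious way.

\emph{Timed automata} (TA) \cite{AD94} are nondeterministic and have no
silent transitions. Their guards are conjunctions of constraints
$x\bowtie n$, with $x$ a clock, $n\in\N$ and
${\bowtie}\in\{<,\leq,\geq,>\}$. They accept finite words by final
locations and infinite words by a B\"uchi condition. Their languages are
called \emph{timed regular}.

\paragraph{Logics.} We identify a formula with its language. Each language
comes with a finite alphabet.

\begin{definition}\label{def:logic}
  A \emph{logic} is a class of timed languages closed under the following
  operations.
  \begin{enumerate}
  \item \emph{Boolean operations} on languages over the same alphabet.
  \item \emph{Inverse renamings} $L\mapsto h^{-1}(L)$. Here
    $h:\Gamma\to\Sigma\cup\{\varepsilon\}$ relabels or erases each event,
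    and keeps the timestamps of the remaining events.
  \item \emph{Untimed modalities}:
    \begin{gather*}
      \langle a\rangle L=\{a\cdot w\mid w\in L\},\qquad
      \wait L=\{d\cdot w\mid d>0,\ w\in L\},\\
      \lozenge L=\{w\mid\text{some suffix of $w$ is in $L$}\}.
    \end{gather*}
  \item \emph{Progression}: $a^{-1}L=\{w\mid a\cdot w\in L\}$ and
    $1^{-1}L=\{w\mid 1\cdot w\in L\}$.
  \end{enumerate}
  A logic is \emph{compilable} if all its languages are timed regular.
\end{definition}

\begin{example}
  If $L$ says that a $b$ occurs at a time in $[2,3]$, then $1^{-1}L$ says
  that a $b$ occurs at a time in $[1,2]$. Progression and $\wait$ together
  quantify over an earlier origin. Indeed, for any $L$ and any $w$ with
  first timestamp $0$,
  \begin{equation}\label{eq:float}
    w\in(1^{-1})^n\wait L\quad\text{iff}\quad
    d\cdot w\in L\text{ for some }d\in[0,n).
  \end{equation}
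\end{example}

\paragraph{MITL with recursion.} Formulas are given by
\[
  \varphi::=\top\mid\sigma\mid X\mid\neg\varphi\mid\varphi\wedge\varphi
  \mid\varphi\,U_I\,\varphi,
\]
where $\sigma\in\Sigma$, $X$ is a variable, and $I$ is a non-singular
interval with endpoints in $\N\cup\{\infty\}$. We write $U$ for
$U_{[0,\infty)}$. A \emph{specification} consists of a main formula and
one equation $X=\varphi_X$ for each of finitely many variables. Every
occurrence of a variable in $\varphi_X$ must lie under an until.

Formulas are evaluated at the positions $0,\ldots,n$ of a finite word of
length $n$. Position $0$ is the origin and carries no letter. Until is
strict: $\varphi\,U_I\,\psi$ holds at $i$ iff, for some $j>i$, we have
$\tau_j-\tau_i\in I$, $\psi$ holds at $j$, and $\varphi$ holds strictly
between $i$ and $j$. The variable $X$ holds where $\varphi_X$ does. This
defines all truth values, by induction from position $n$ down to $0$. The
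specification defines the set of words whose origin satisfies the main
formula. The MITL of \cite{BEG13}, which uses a non-strict until and
starts at the first event, is expressible without variables.

\begin{example}
  With the equation $X=\top\,U_{[1,2]}\,(b\vee(a\wedge X))$, the formula
  $X$ says that a $b$ can be reached by any number of hops, each of
  duration in $[1,2]$, with all intermediate hops landing on an $a$.
\end{example}

\paragraph{Alternating timed automata.} An OCATA \cite{OW07,LW08} is a
tuple $\Aa=(\Sigma,Q,\ell_0,F,\delta)$, where $Q$ is a finite set of
locations, $\ell_0\in Q$ and $F\subseteq Q$. Each $\delta(\ell,\sigma)$ is
built from $\top$, $\bot$, locations and constraints $x\bowtie n$ by
$\wedge$, $\vee$ and the reset $x.\gamma$. A \emph{state} is a pair
$(\ell,v)$ with $\ell\in Q$ and $v\geq0$. For a set $M$ of states, we let
$M\models_v\ell$ iff $(\ell,v)\in M$, $M\models_v x\bowtie n$ iff
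$v\bowtie n$, and $M\models_v x.\gamma$ iff $M\models_0\gamma$. The
Boolean cases are as usual.

A \emph{run} on $w$ is a finitely branching tree labelled by states, of
depth at most $|w|$. The children of a node $(\ell,v)$ at depth $i<|w|$
form a set $M$ with
$M\models_{v+\tau_{i+1}-\tau_i}\delta(\ell,\sigma_{i+1})$. On a finite
word, the run is accepting if all nodes at depth $|w|$ have their location
in $F$. On an infinite word, it is accepting if every infinite branch
visits $F$ infinitely often. (The DAG-shaped runs of \cite{BEG14} give the
same languages, by positional determinacy of B\"uchi games.) Let
$V_\ell(w)$ be the set of all $v$ such that $w$ has an accepting run with
root $(\ell,v)$, and let $L(\Aa)=\{w\mid 0\in V_{\ell_0}(w)\}$.

We say that $\Aa$ has \emph{boundedly many intervals} if, for some $k$,
every $V_\ell(w)$ is a union of at most $k$ intervals. This is a semantic
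counterpart of the bounded approximation functions of \cite{BEG13,BEG14}.
It says that any set of states accepting $w$ can be covered by $k$
intervals per location, all of whose points still accept $w$.

\section{Profiles and languages of finite index}\label{sec:profiles}

In this section we measure how much a language needs to know about a
suffix in order to evaluate every prefix placed in front of it.

\paragraph{Retimings.} A \emph{retiming} is an increasing bijection $\pi$
of $\R$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. It is given by an
arbitrary increasing bijection of $(0,1)$. Retimings act on words,
prefixes and tuples of reals by acting on all their times, and they act on
sets elementwise. Two finite tuples $(s_i)$ and $(s'_i)$ with $s_0=s'_0=0$
are related by a retiming iff, for all $i$ and $j$, the differences
$s_i-s_j$ and $s'_i-s'_j$ compare in the same way with every integer.

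For $t\in\R$, the map $\pi^t(s)=\pi(s+t)-\pi(t)$ is again a retiming, and
$(\pi^t)^{-t}=\pi$. If the prefix $u$ has duration $t$, then
\begin{equation}\label{eq:conj}
  \pi(u\cdot w)=\pi^tu\cdot\pi^tw .
\end{equation}

\paragraph{Supports.} Let $X$ be a set of prefixes or of tuples of reals.
A finite set $S\subseteq(0,1)$ is a \emph{support} of $X$ if $\pi X=X$ for
every retiming $\pi$ that fixes $S$ pointwise. For an open interval
$O\subseteq(0,1)$, an \emph{$O$-retiming} is a retiming that is the
identity outside $O+\Z$.

\begin{lemma}\label{lem:support}
  If $X$ has a support, then it has a least one, $\supp(X)$. For every
  $s\in\supp(X)$ and every open interval $O$ with $s\in O\subseteq(0,1)$,
  some $O$-retiming $\pi$ satisfies $\pi X\neq X$.
\end{lemma}
\begin{proof}
  Call $s\in(0,1)$ \emph{inert} if, for some open interval $O\ni s$, all
  $O$-retimings fix $X$. Every point outside a support is inert. It
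  suffices to show that an inert point $s$ can be removed from any support
  $S$, since the non-inert points then form the least support.

  Let $J$ be the component of $(0,1)\setminus(S\setminus\{s\})$ that
  contains $s$. If $\pi$ fixes $S\setminus\{s\}$ pointwise, then $\pi X$
  depends only on $t=\pi(s)$, because $S$ is a support. Call this set
  $X_t$. It is defined for every $t\in J$. Take $O\subseteq J$ witnessing
  that $s$ is inert, so that $X_{t'}=X$ for all $t'\in O$. For $\pi$ and
  $t$ as above and $t'\in O$, we get $X_{\pi(t')}=\pi X_{t'}=\pi X=X_t$.
  As $\pi(O)$ is a neighbourhood of $t$, the map $t\mapsto X_t$ is locally
  constant. It is therefore constant on $J$.\qed
\end{proof}
Clearly $\supp(\pi X)=\pi\,\supp(X)$. A retiming that maps a finite set
onto itself fixes it pointwise. Hence $X$ is determined by its orbit under
retimings together with $\supp(X)$.

\paragraph{Finite index.} The \emph{profile} of a word $w$ for a language
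$L$ is the set of prefixes
\[
  \rho_L(w)=\{u\mid u\cdot w\in L\}.
\]
We omit $L$ when it is clear. If $\rho(w)=\rho(w')$, then
$\rho(u\cdot w)=\rho(u\cdot w')$ for every prefix $u$.

\begin{definition}
  A language $L$ is \emph{local}, with constant $c\in\N$, if for all $w$:
  \begin{description}
  \item[\rm(L1)] $w\in L$ iff $\pi w\in L$, for every retiming $\pi$;
  \item[\rm(L2)] the non-zero fractional parts of the timestamps
    $\tau_i\leq c$ of $w$ form a support of $\rho(w)$;
  \item[\rm(L3)] $\rho(d\cdot w)$ is the same for all $d>c$.
  \end{description}
  It has \emph{finite index} if it is local and has finitely many profiles
  up to retiming.
\end{definition}
By (L1) and \eqref{eq:conj}, we have $\rho(\pi w)=\pi\rho(w)$.

The language of a TA or an OCATA with largest constant $c$ is local with
constant $c$. Indeed, acceptance depends only on the letters and on how
the differences $\tau_j-\tau_i$, for $0\leq i<j$, compare with
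$0,\ldots,c$. These comparisons are the same in $w$ and $\pi w$. They are
the same in $u\cdot w$ and $\pi u\cdot w$ if $\pi$ fixes the timestamps
$\tau_i\leq c$ of $w$. They are also the same in $u\cdot d\cdot w$ and
$u\cdot d'\cdot w$ if $d,d'>c$.

\begin{example}\label{ex:punctual}
  Let $L$ say that some $b$ occurs by time $1$. The profile of $w$ depends
  only on the time of its first $b$ in $[0,1]$, if any, so $L$ has finite
  index. Now let $L_0$ consist of the words that start with $(a,0)$,
  contain no other $a$, and have a $b$ at time exactly $1$. If $w$
  consists of $b$'s at times $s_1<\cdots<s_n$ in $(0,1)$, then
  $a[t,t]\in\rho_{L_0}(w)$ iff $t+1\in\{s_1,\ldots,s_n\}$. The least
  support has $n$ elements. So $L_0$ does not have finite index, although
  a deterministic TA accepts it.
\end{example}

\begin{proposition}\label{prop:closure}
  The languages of finite index form a logic.
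\end{proposition}
\begin{proof}
  All operations preserve (L1). For the modalities and progression this
  follows from \eqref{eq:conj}. For a renaming $h$, we have
  $\rho_{h^{-1}(L)}(w)=\{u\mid h(u)\in\rho_L(h(w))\}$. Since $h$ commutes
  with retimings and delays and creates no timestamp, $h^{-1}(L)$ has
  finite index if $L$ does.

  Let $L'$ be obtained by any other operation from languages $L_1$ and
  $L_2$ of finite index, with common constant $c$. For a unary operation,
  take $L_1=L_2$. We claim that $\rho_{L'}(w)$ is determined by the triple
  \[
    \big(\rho_{L_1}(w),\ \rho_{L_2}(w),\ \text{the truth value of }w\in L'\big).
  \]
  This is clear for Boolean operations and progression. A modality applied
  to $u\cdot w$ asks for a suffix in $L_1$. If that suffix starts within
  $u$, it has the form $u'\cdot w$ and is covered by $\rho_{L_1}(w)$. The
  remaining suffixes are covered by the third component. They matter
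  always for $\lozenge$, for $\wait$ when $u$ has no letter, and for
  $\langle a\rangle$ when $u$ has no letter and duration $0$.

  A retiming that fixes the least supports of both profiles does not
  change the triple, which gives (L2). The two supports have bounded size,
  so they can be interleaved in finitely many ways. Hence there are
  finitely many triples, and finitely many profiles for $L'$, up to
  retiming.

  For (L3), it remains to see that the truth value of $d\cdot w\in L'$ is
  constant for $d>c$. For Boolean operations and progression it is
  determined by the two profiles of $d\cdot w$. For $\langle a\rangle$ it
  is false. For $\wait$ (resp.\ $\lozenge$), it is true iff $w\in L'$ or
  $d'\cdot w\in L_1$ for some $d'\in[0,d)$ (resp.\ $d'\in[0,d]$). By (L3)
  for $L_1$, this does not depend on $d>c$.\qed
\end{proof}

\section{MITL with recursion: a syntax for finite index}\label{sec:rec}

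In this section all words are finite. The \emph{mirror} of a word $w$ of
length $n$ is
\[
  (\sigma_n,0)(\sigma_{n-1},\tau_n-\tau_{n-1})\ldots
  (\sigma_1,\tau_n-\tau_1)(\triangleright,\tau_n),
\]
where the new letter $\triangleright$ marks the origin. A language $L$ is
\emph{backward deterministic} if some deterministic TA accepts the mirror
of $w$ exactly when $w\in L$.

\paragraph{From finite index to backward determinism.} Let $L$ have finite
index, with constant $c$, and let $k$ bound the size of the least supports
of its profiles. Call a word \emph{anchored} if its first timestamp is
$0$. The \emph{markers} of an anchored word $w$ are $0$ and, for each
$s\in\supp(\rho(w))$, the least timestamp of $w$ with fractional part $s$.
We list them as $0=y_0<\cdots<y_r$. By (L2) they exist and are at most
$c$. The \emph{type} of $w$ is the orbit of $(\rho(w),y_0,\ldots,y_r)$
under retimings. There are finitely many types.

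\begin{lemma}\label{lem:step}
  Let $w$ and $\tilde w$ be anchored words of the same type, with markers
  $y_j$ and $\tilde y_j$. Let $d,\tilde d\geq0$ be such that, for all $j$,
  the numbers $y_j+d$ and $\tilde y_j+\tilde d$ compare in the same way
  with $0,\ldots,2c$. Then $d\cdot w\in L$ iff
  $\tilde d\cdot\tilde w\in L$. Moreover, for each letter $a$, the words
  $a\cdot d\cdot w$ and $a\cdot\tilde d\cdot\tilde w$ have the same type.
  Their non-zero markers are $\{y_j+d\mid j\in J\}$ and
  $\{\tilde y_j+\tilde d\mid j\in J\}$ for one and the same set $J$.
\end{lemma}
\begin{proof}
  If $d>c$, then $\tilde d>c$, and the two new words have no non-zero
  marker. By (L3) we may then assume $d=\tilde d=c+1$. In all cases,
  $y_j+d$ and $\tilde y_j+\tilde d$ now compare in the same way with every
  integer. So there is a retiming $\pi$ with $\pi(-d)=-\tilde d$ and
  $\pi(y_j)=\tilde y_j$ for all $j$. On $\supp(\rho(w))$, it agrees with
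  any retiming that witnesses the equality of types. Hence
  $\rho(\pi w)=\rho(\tilde w)$.

  Let $\pi'=\pi^{-d}$. Then $\pi'(d\cdot w)=\tilde d\cdot\pi w$, and
  therefore
  \begin{gather*}
    \pi'\rho(d\cdot w)=\rho(\tilde d\cdot\tilde w),\qquad
    \pi'\rho(a\cdot d\cdot w)=\rho(a\cdot\tilde d\cdot\tilde w),\\
    \pi'(y_j+d)=\tilde y_j+\tilde d\quad\text{for all }j.
  \end{gather*}
  The first equality gives the first claim.

  Any retiming that fixes all the $y_j+d$ has the form $\pi^{-d}$, with
  $\pi$ fixing $-d$ and all the $y_j$. By the same computation with
  $\tilde w=w$ and $\tilde d=d$, it fixes $\rho(a\cdot d\cdot w)$. So the
  least support of this profile consists of fractional parts of numbers
  $y_j+d$. If $y_j+d$ is not an integer, it is the least timestamp of
  $a\cdot d\cdot w$ with its fractional part. Thus the non-zero markers of
  $a\cdot d\cdot w$ are among the $y_j+d$, and likewise for $\tilde w$.
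  The last two equalities above show that the same indices occur and that
  the types agree.\qed
\end{proof}

\begin{proposition}\label{prop:det}
  Every language of finite index is backward deterministic.
\end{proposition}
\begin{proof}
  We use $k+1$ clocks. After the automaton has read an anchored suffix
  backwards, its location holds the type of that suffix and an assignment
  of distinct clocks to its markers. Each assigned clock has the value of
  its marker. On the first letter $\sigma_n$, the automaton moves to the
  type of $(\sigma_n,0)$.

  After a delay $d$, the clocks hold the values $y_j+d$. By
  Lemma~\ref{lem:step}, comparing them with $0,\ldots,2c$ determines, for
  each letter, the new type and the markers that survive. At most $k$
  survive, so a free clock can be reset for the new marker $0$. On
  $\triangleright$, the same comparisons decide acceptance. The empty word
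  is handled in the initial location.\qed
\end{proof}

\paragraph{From backward determinism to formulas and timed automata.}

\begin{proposition}\label{prop:formula}
  Every backward deterministic language is timed regular, and is definable
  in MITL with recursion using only intervals $[n,\infty)$ and
  $(n,\infty)$.
\end{proposition}
\begin{proof}
  Let $\Dd$ be a complete deterministic TA for the mirrors. It takes one
  transition at each of the positions $|w|,\ldots,0$. At position $|w|$
  all its clocks are $0$. At a position $i<|w|$, a clock $x$ has value
  $\tau_j-\tau_i$, where $j$ is the least position after $i$ at which $x$
  is reset, or $j=|w|$ if there is none.

  Take a variable $X_e$ for each transition $e$ of $\Dd$, meaning that $e$
  is taken at the current position. Let $\last=\neg(\top\,U\,\top)$. Let
  $R_x$ be the disjunction of $\last$ and of the $X_e$ such that $e$ resets
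  $x$. The right-hand side for $X_e$ is the conjunction of three
  conditions.
  \begin{itemize}
  \item The letter of $e$ is the current one, where $\triangleright$ stands
    for $\bigwedge_\sigma\neg\sigma$.
  \item Either $\bot\,U\,X_{e'}$ holds for some $e'$ that ends in the
    source of $e$, or $\last$ holds and this source is initial.
  \item The guard of $e$ holds. Here $x>n$ is written
    $(\neg R_x)\,U_{(n,\infty)}\,R_x$. The constraint $x\geq n$ is written
    $(\neg R_x)\,U_{[n,\infty)}\,R_x$ if $n\geq1$, and $\top$ if $n=0$.
    Upper bounds are the negations of these.
  \end{itemize}
  By backward induction the variables have their intended meaning. The
  main formula is the disjunction of the $X_e$ such that $e$ ends in a
  final location.

  To accept the language with a TA, guess the transitions of $\Dd$ from
  left to right, and check that they form an accepting path. The guards
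  are checked as for event-predicting clocks \cite{AFH99}. Fix a
  constraint $x\bowtie n$, and consider the positions $i$ that use it and
  share the same $j$. It suffices to check the earliest of them for an
  upper bound, and the latest for a lower bound. One clock per constraint
  does this: it is reset at that position and tested at $j$.\qed
\end{proof}

\paragraph{From formulas to OCATA, and back to finite index.}

\begin{proposition}\label{prop:ocata}
  Every language definable in MITL with recursion is accepted by an OCATA
  with boundedly many intervals. Every language accepted by such an OCATA
  has finite index.
\end{proposition}
\begin{proof}
  We follow the construction of \cite{OW07}. For each until subformula
  $\theta$ there is a non-accepting location $\theta$ and an accepting
  location $\neg\theta$. For a formula $\varphi$ and a letter $\sigma$, we
  obtain $\varphi^\sigma$ by working outside all untils, as follows.
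  Replace each variable by its right-hand side, evaluate the letters at
  $\sigma$, push negations inwards, and replace $\theta$ and $\neg\theta$
  by $x.\theta$ and $x.\neg\theta$. For $\theta=\varphi\,U_I\,\psi$, let
  \begin{align*}
    \delta(\theta,\sigma)&=(x\in I\wedge\psi^\sigma)\vee(\varphi^\sigma\wedge\theta),\\
    \delta(\neg\theta,\sigma)&=(x\notin I\vee(\neg\psi)^\sigma)\wedge((\neg\varphi)^\sigma\vee\neg\theta).
  \end{align*}
  By induction on $|w|$, the set $V_{\neg\theta}(w)$ is the complement of
  $V_\theta(w)$ in $[0,\infty)$, and
  \[
    V_\theta(w)=[0,\infty)\cap\bigcup_{j\in J}(I-\tau_j),
  \]
  where $J$ is the set of $j\geq1$ such that $\psi$ holds at $j$ and
  $\varphi$ holds at $1,\ldots,j-1$. If $I$ is unbounded, this set is an
  interval. Otherwise it lies in $[0,\sup I]$, and each of its components
  that avoids $0$ has length at least $|I|$, the length of $I$. So it has
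  at most $1+(\sup I)/|I|$ components.

  At the origin, the main formula unfolds to a positive Boolean
  combination of formulas $\theta$ and $\neg\theta$. We add an initial
  location whose transitions are that combination of theirs. It is
  accepting iff the empty word satisfies the specification. Its sets $V$
  are the same combination of the sets above, so they too have boundedly
  many components.

  Conversely, let $\Aa$ have boundedly many intervals and largest constant
  $c$. Its language is local. Whether $u\cdot w\in L(\Aa)$ depends only on
  $u$ and on the family $(-V_\ell(w))_{\ell\in Q}$. These sets have
  boundedly many boundary points, all in $[-c,0]$, and
  $-V_\ell(\pi w)=\pi(-V_\ell(w))$. So there are finitely many families,
  and hence finitely many profiles, up to retiming.\qed
\end{proof}
The same count applies to the future automata modalities of
\cite{W94,Ho19}. With one location for each state of the modality, the set
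$V_\ell(w)$ is again a union of translates of one non-singular interval.
Over finite words, these modalities are thus expressible in MITL with
recursion.

\section{Every compilable logic has finite index}\label{sec:max}

In this section we fix a compilable logic $\Ll$, in either setting. All
its languages are local. For $L\in\Ll$ and $\alpha\in\Sigma^m$, let
\[
  P^L_\alpha(w)=\{(t_0,\ldots,t_m)\mid\alpha[t_0,\ldots,t_m]\in\rho_L(w)\}.
\]
We bound the supports of these sets, first for prefixes without letters
and then by induction on $m$. We then show that finitely many shapes of
prefixes determine the whole profile.

\paragraph{Prefixes without letters.}

\begin{lemma}\label{lem:delay}
  For every $L\in\Ll$ there is $N$ such that, for all $w$, the set
  $P^L_\varepsilon(w)\subseteq\R$ has at most $N$ boundary points.
\end{lemma}
\begin{proof}
  Write $P=P^L_\varepsilon(w)$, and let $c$ be a constant for $L$. By (L2)
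  and (L3), $P$ is a finite union of intervals with boundary in $[-c,0]$.
  It suffices to bound the number of components of $P\cap(-n-1,-n)$, for
  $n\in\N$.

  Let $p$ be a new letter, and let $h$ erase $p$ and keep the other
  letters. The language
  \[
    K=\neg\lozenge\langle p\rangle\neg h^{-1}(L)
  \]
  says that after each $p$, the rest of the word is in $L$ once the $p$'s
  are erased. It belongs to $\Ll$, so some TA with $k$ clocks accepts it.

  Suppose that $P\cap(-n-1,-n)$ has at least $k+2$ components, and choose
  $s_1<\cdots<s_{k+2}$ in distinct ones. The word
  $p^{k+2}[-n-1,s_1,\ldots,s_{k+2}]\cdot w$ is in $K$. Fix an accepting run
  on it, and look at the clocks just after the last $p$. There is
  $i\leq k+1$ such that no clock was last reset at the $i$-th $p$. Move
  this $p$ to a point of $(s_i,s_{i+1})\setminus P$.

  In both words, all clock values tested at the $p$'s lie in $(0,1)$, and
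  the valuations after the last $p$ are equal. So the same transitions
  accept the new word. But the new word is not in $K$, a contradiction.
  Hence there are at most $k+1$ components.\qed
\end{proof}

\paragraph{Comparing two copies of a word.} The next proposition is the
main step.

\begin{proposition}\label{prop:support}
  For all $L\in\Ll$, $\alpha\in\Sigma^m$ and $b\in\N$, there is $k$ such
  that, for every $w$, the set $P^L_\alpha(w)\cap[-b,0]^{m+1}$ has a
  support of size at most $k$.
\end{proposition}
\begin{proof}
  We use induction on $m$, for all languages of $\Ll$ at once. For $m=0$,
  the non-zero fractional parts of the boundary points form a support, and
  Lemma~\ref{lem:delay} applies.

  Let $m\geq1$ and $\alpha=a\beta$. For $\bar t=(t_1,\ldots,t_m)$ with
  $t_1\leq\cdots\leq t_m\leq0$, define the \emph{fibre}
  \[
    \Phi(\bar t,w)=\{t_0\mid(t_0,\bar t)\in P^L_\alpha(w)\}
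    =t_1+P^L_\varepsilon(a\cdot\beta[\bar t]\cdot w).
  \]
  By Lemma~\ref{lem:delay}, each fibre has at most $N$ boundary points.
  Moreover, $\Phi(\pi\bar t,\pi w)=\pi\Phi(\bar t,w)$ for every retiming
  $\pi$. Consequently,
  \begin{equation}\label{eq:fix}
    \begin{array}{c}
      \text{if $\pi$ fixes $\bar t$ and every boundary point of $\Phi(\bar t,w)$,}\\
      \text{then $\Phi(\bar t,\pi w)=\Phi(\bar t,w)$.}
    \end{array}
  \end{equation}

  \emph{Step 1: the logic can compare fibres.} Let $\Gamma$ contain three
  copies $\sigma^0,\sigma^1,\sigma^2$ of each $\sigma\in\Sigma$. For
  $i\in\{1,2\}$, let $h_i$ send $\sigma^0$ and $\sigma^i$ to $\sigma$, and
  erase the third copy. Let $D$ be the symmetric difference of
  $h_1^{-1}(L)$ and $h_2^{-1}(L)$. With $c$ a constant for $L$, put
  \[
    E=(a^0)^{-1}(1^{-1})^{c+1}\wait D\ \in\ \Ll .
  \]
  By \eqref{eq:float}, $z\in E$ iff $d\cdot a^0\cdot z\in D$ for some
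  $d\in[0,c+1)$. By (L3), this holds iff
  $P^L_\varepsilon(a\cdot h_1(z))\neq P^L_\varepsilon(a\cdot h_2(z))$.

  Given words $w_1$ and $w_2$ over $\Sigma$, write each $w_i$ in the $i$-th
  copy of the alphabet, and merge the two by timestamps, breaking ties
  arbitrarily. Call the result $w_1\otimes w_2$. Let $\beta^0$ be $\beta$
  written in copy $0$. Then $h_i$ maps
  $\beta^0[\bar t]\cdot(w_1\otimes w_2)$ to $\beta[\bar t]\cdot w_i$, so
  \[
    P^E_{\beta^0}(w_1\otimes w_2)=\{\bar t\mid\Phi(\bar t,w_1)\neq\Phi(\bar t,w_2)\}.
  \]
  Let $\Delta(w_1,w_2)$ be the intersection of this set with $[-b,0]^m$.
  Since $\beta^0$ has length $m-1$, the induction hypothesis applies to
  $E$. It gives a number $k'$ such that every $\Delta(w_1,w_2)$ has a
  support of size $k'$.

  \emph{Step 2: a large support gives independent perturbations.} Fix $w$,
  and let $S$ be the least support of $P^L_\alpha(w)\cap[-b,0]^{m+1}$. It
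  exists by (L2). Choose pairwise disjoint open intervals
  $O_s\subseteq(0,1)$ with $s\in O_s$, for $s\in S$. By
  Lemma~\ref{lem:support}, for each $s$ some $O_s$-retiming $\pi_s$ changes
  this set. As $\pi_sP^L_\alpha(w)=P^L_\alpha(\pi_sw)$, there is
  $\bar t_s\in[-b,0]^m$ with
  \[
    \Phi(\bar t_s,w)\neq\Phi(\bar t_s,\pi_sw).
  \]
  Let $Z_s$ consist of the coordinates of $\bar t_s$ and the boundary
  points of these two fibres. It has at most $e=m+2N$ elements.

  Draw an arc from $s$ to $s'\neq s$ when $Z_s$ meets $O_{s'}+\Z$. The
  intervals are disjoint, so all out-degrees are at most $e$. Every
  non-empty subgraph thus has a vertex with at most $2e$ neighbours, and
  the graph is $(2e+1)$-colourable. Let $T\subseteq S$ be an independent
  set of size $r\geq|S|/(2e+1)$.

  The retimings $\pi_s$ commute. For $R\subseteq T$, let $\pi_R$ be the
  composition of the $\pi_s$ with $s\in R$. For $s\in T$, the retiming
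  $\pi_{R\setminus\{s\}}$ fixes $Z_s$ pointwise. By \eqref{eq:fix}, the
  fibre $\Phi(\bar t_s,\pi_Rw)$ equals $\Phi(\bar t_s,\pi_sw)$ if $s\in R$,
  and equals $\Phi(\bar t_s,w)$ otherwise. Therefore
  \begin{equation}\label{eq:shatter}
    \{s\in T\mid\bar t_s\in\Delta(w,\pi_Rw)\}=R
    \qquad\text{for every }R\subseteq T .
  \end{equation}

  \emph{Step 3: counting.} We argue as for bounds on the
  Vapnik--Chervonenkis dimension. Let $S'\subseteq(0,1)$ have $k'$
  elements. The retimings that fix $S'$ have at most $C$ orbits on
  $[-b,0]^m$, where $C$ depends only on $m$, $b$ and $k'$. A subset of
  $[-b,0]^m$ with support $S'$ is a union of such orbits.

  The coordinates of the $\bar t_s$, for $s\in T$, have at most $rm$
  fractional parts. These cut $(0,1)$ into at most $2rm+1$ cells, each a
  point or an open interval. The cells that contain the $k'$ elements of
  $S'$ determine which of the $\bar t_s$ lie in a common orbit. Hence the
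  sets with a support of size $k'$ cut out at most $2^C(2rm+1)^{k'}$
  subsets of $T$. By Step~1 and \eqref{eq:shatter},
  \[
    2^r\leq2^C(2rm+1)^{k'} .
  \]
  This bounds $r$, and so $|S|$, independently of $w$.\qed
\end{proof}

\paragraph{Short prefixes suffice.}

\begin{lemma}\label{lem:test}
  Let $L$ and its complement be timed regular. There is a finite set $H$
  of prefixes such that any two distinct profiles differ on some $\pi u$,
  with $u\in H$ and $\pi$ a retiming.
\end{lemma}
\begin{proof}
  Let $\Bb$ and $\Bb'$ accept $L$ and its complement, with largest constant
  $c$. Reading a prefix, including its final delay, leads the product
  $\Bb\times\Bb'$ to a set of configurations. The product has finitely
  many pairs of a location and a region \cite{AD94}. For each reachable
  pair, put in $H$ one prefix that reaches it.

  Suppose $u\cdot w\in L$ and $u\cdot w'\notin L$. Take accepting runs of
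  $\Bb$ on the first word and of $\Bb'$ on the second. After $u$, they
  form a configuration $(q,\nu)$ of the product. Some $u_0\in H$ reaches a
  configuration $(q,\nu_0)$ with $\nu_0$ in the region of $\nu$. There is
  a retiming $\pi$ with $\pi(-\nu_0(x))=-\nu(x)$ for all clocks $x$ such
  that $\nu(x)\leq c$.

  By the same transitions, $\pi u_0$ reaches $q$ with a valuation that
  agrees with $\nu$ on these clocks and exceeds $c$ on the others. Both
  runs can be continued from there as before. So $\pi u_0\cdot w\in L$ and
  $\pi u_0\cdot w'\notin L$.\qed
\end{proof}

\begin{theorem}\label{thm:index}
  In the finite setting and in the infinite (non-Zeno) setting, every
  language of a compilable logic has finite index.
\end{theorem}
\begin{proof}
  Let $L\in\Ll$, and take $H$ from Lemma~\ref{lem:test}. Let $b\in\N$ bound
  the durations in $H$. The profile $\rho(w)$ is determined by the family
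  of sets $P^L_\alpha(w)\cap[-b,0]^{|\alpha|+1}$, where $\alpha$ ranges
  over the letter sequences of the prefixes in $H$. By
  Proposition~\ref{prop:support}, these sets have a common support of some
  size $k$ independent of $w$. A retiming moves this support to a fixed
  set $S_0$ of size $k$. Each set of the family then becomes a union of
  orbits of the retimings that fix $S_0$, and there are finitely many such
  orbits in $[-b,0]^{|\alpha|+1}$. So there are finitely many families, and
  finitely many profiles, up to retiming.\qed
\end{proof}

\paragraph{The largest compilable logic.} We can now state the main
result.

\begin{theorem}\label{thm:main}
  For a language $L$ of finite timed words, the following are equivalent:
  \begin{enumerate}
  \item $L$ belongs to a compilable logic, in the sense of
    Definition~\ref{def:logic};
  \item $L$ has finite index;
  \item $L$ is backward deterministic;
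  \item $L$ is definable in MITL with recursion;
  \item $L$ is accepted by an OCATA with boundedly many intervals.
  \end{enumerate}
  These languages form a compilable logic, which is therefore the largest
  compilable logic over finite words.
\end{theorem}
\begin{proof}
  Propositions~\ref{prop:det}, \ref{prop:formula} and~\ref{prop:ocata} give
  $2\Rightarrow3\Rightarrow4\Rightarrow5\Rightarrow2$.
  Theorem~\ref{thm:index} gives $1\Rightarrow2$. The languages of finite
  index form a logic by Proposition~\ref{prop:closure}, and are timed
  regular by Propositions~\ref{prop:det} and~\ref{prop:formula}. This gives
  $2\Rightarrow1$ and the last claim.\qed
\end{proof}

Thus, over finite words, compilable logics can always be combined with
each other and with MITL, and the result is still compilable. Conversely,
take any language of finite words that MITL with recursion cannot define.
Finitely many operations of Definition~\ref{def:logic}, starting from that
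language alone, produce a language that no TA accepts.

Closure under progression cannot be omitted from the hypotheses.

\begin{proposition}\label{prop:needed}
  Over finite words, some class of timed regular languages is closed under
  operations 1--3 of Definition~\ref{def:logic} and strictly contains MITL
  with recursion.
\end{proposition}
\begin{proof}
  Let $\hat w$ be $w$ with each event decorated by a set of pairs $(A,B)$
  of subsets of $\Sigma$. An event receives $(A,B)$ iff it is the last
  event with a letter in $A$, and a letter of $B$ occurs exactly one time
  unit later. A TA can guess and check this decoration, with one clock per
  pair. So the languages $\{w\mid\hat w\in K\}$, for $K$ of finite index,
  are timed regular.

  The decoration commutes with taking suffixes. The decoration of $h(w)$
  is read off that of $w$, using the pairs $(h^{-1}(A),h^{-1}(B))$. By
  Proposition~\ref{prop:closure}, the class is therefore closed under
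  operations 1--3. It contains all languages of finite index, and also the
  language $L_0$ of Example~\ref{ex:punctual}.\qed
\end{proof}

\section{TOCATA and complementation over infinite words}\label{sec:tocata}

In this section all words are infinite and non-Zeno, and complements are
taken among such words. Finite index says nothing here about acceptance
conditions: a language that is insensitive to prefixes has at most two
profiles. We leave open whether there is a largest compilable logic in the
infinite setting. For specifications given by OCATA, however, we can show
that negation forces the acceptance structure used in \cite{BEG14}.

\paragraph{Tree-like OCATA.} An OCATA is a \emph{TOCATA} if its locations
can be partitioned into partially ordered blocks with two properties. Each
block is contained in $F$ or disjoint from $F$, and transitions lead only
to the same block or to lower ones. Brihaye, Esti\'evenart and Geeraerts
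prove that the complement of a TOCATA language is a TOCATA language
\cite[Section~4]{BEG14}. OCATA in general are not closed under complement.

\begin{example}
  Enumerate the rationals of $(0,1)$ as $r_1,r_2,\ldots$ For a set $S$ of
  them, let $w_S$ have a $b$ at every integer time, and an $a$ at time
  $n+r_i$ whenever $r_i\in S$ and $n\geq i$ is an integer. A one-clock
  B\"uchi TA can pick one $a$ in each unit interval from some point on. It
  can check that consecutive picks are at distance at least $1$, and
  infinitely often at distance more than $1$. It accepts $w_S$ iff $S$
  contains an infinite increasing sequence. The sets $S$ without such a
  sequence do not form an analytic set, by the Lusin--Sierpi\'nski theorem
  (see \cite{K95}). But $\{S\mid w_S\in L(\Aa)\}$ is analytic for every
  OCATA $\Aa$, since it is defined by the existence of a run satisfying a
  Borel condition. So no OCATA accepts the complement of the language of
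  this TA.
\end{example}

\paragraph{Separation.} We use the approximants of Rabin's proof
\cite{R70,KV99}. That proof bounds their depth by counting states, which
is impossible here. We use instead the well-quasi-order on configurations
from \cite{OW07,LW08}, in the spirit of the treatment of B\"uchi
conditions for incrementing counter automata in \cite{DL09}.

\begin{theorem}\label{thm:sep}
  Let $\Aa$ and $\Bb$ be B\"uchi OCATA that accept no common non-Zeno
  infinite word. Over such words, there is a TOCATA $\Aa'$ with
  $L(\Aa)\subseteq L(\Aa')$ and $L(\Aa')\cap L(\Bb)=\emptyset$.
\end{theorem}
\begin{proof}
  \emph{The approximants.} Let $\Aa=(\Sigma,Q,\ell_0,F,\delta)$ and
  $n\in\N$. The automaton $\Aa_n$ has accepting copies $Q^0,\ldots,Q^n$ of
  $Q$, and non-accepting copies $\hat Q^0,\ldots,\hat Q^{n-1}$. Its initial
  location is $\ell_0^n$. For a transition formula $\gamma$, let
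  $\gamma^j$ be $\gamma$ with each location $\ell$ replaced by $\ell^j$.
  Let $\hat\gamma^j$ be $\gamma$ with $\ell$ replaced by $\ell^j$ if
  $\ell\in F$, and by $\hat\ell^j$ otherwise. For
  $\gamma=\delta(\ell,\sigma)$, we set
  \[
    \delta_n(\ell^0,\sigma)=\gamma^0,\qquad
    \delta_n(\hat\ell^j,\sigma)=\hat\gamma^j,\qquad
    \delta_n(\ell^{j+1},\sigma)=\gamma^{j+1}\wedge\hat\gamma^j .
  \]
  This is a TOCATA for the order
  $Q^n>\hat Q^{n-1}>Q^{n-1}>\cdots>Q^0$. Given an accepting run of $\Aa$,
  make the same choices in every copy. An infinite branch of the resulting
  run projects to a branch of the given run. It visits $F$ infinitely
  often, so it cannot stay in any $\hat Q^j$. Hence
  $L(\Aa)\subseteq L(\Aa_n)$ for all $n$.

  \emph{The choice of $n$.} Assume that $\Aa$ and $\Bb$ have disjoint sets
  of locations. Let $c$ be their largest constant, and identify all clock
  values above $c$. A \emph{configuration} is a finite set of states of
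  $\Aa$ or $\Bb$. A \emph{round} from $C$ to $C'$ consists of a finite word
  $z$ whose last timestamp is at least $1$, and a run on $z$ from each
  state of $C$. We require that every node at depth $|z|$ is labelled by a
  state of $C'$, and that its path from the root, root excluded, visits an
  accepting location.

  Let $W_0$ be the set of all configurations. Let $W_{j+1}$ consist of
  those with a round to a configuration in $W_j$. By induction,
  $W_{j+1}\subseteq W_j$, and each $W_j$ is closed under subsets and under
  retimings. Here $\pi$ acts on a clock value by $v\mapsto-\pi(-v)$. It
  maps a round from $C$ to $C'$ on $z$ to a round from $\pi C$ to
  $\pi^tC'$ on $\pi z$, where $t$ is the last timestamp of $z$.

  Up to retiming, a configuration is described by two pieces of data. The
  first is its set of states whose value is an integer or above $c$, which
  has finitely many possibilities. The second is a word over a finite
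  alphabet. For each fractional part of the other values, in increasing
  order, this word lists the pairs of a location and an integer part that
  occur with it. By Higman's lemma \cite{H52}, every infinite sequence of
  configurations has $i<j$ with $\pi C_i\subseteq C_j$ for some retiming
  $\pi$.

  If all inclusions $W_{j+1}\subseteq W_j$ were strict, we could choose
  $C_j\in W_j\setminus W_{j+1}$ for all $j$. Then $\pi C_i\subseteq C_j$
  with $i<j$ would give $C_i\in W_j\subseteq W_{i+1}$, a contradiction. So
  $W_n=W_{n+1}$ for some $n$. From any configuration of $W_n$ one can then
  play infinitely many rounds. Their concatenation is a non-Zeno word,
  accepted from all states of the configuration. Therefore the
  configuration $C_{\mathrm{init}}$, made of the two initial states, is not
  in $W_n$.

  \emph{Disjointness.} Call a configuration \emph{$j$-good} if a single
  word is accepted by $\Bb$ from each of its $\Bb$-states, and by $\Aa_n$
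  from $(\ell^j,v)$ for each of its $\Aa$-states $(\ell,v)$. We show by
  induction on $j\leq n$ that every $j$-good configuration is in $W_j$.
  The case $j=0$ is trivial.

  Let $C$ be $(j+1)$-good, with witness $w$, and let $(\ell,v)$ be an
  $\Aa$-state of $C$. Since $\hat\gamma^j$ is a conjunct of
  $\delta_n(\ell^{j+1},\sigma)$, there is an accepting run on $w$ from
  $(\hat\ell^j,v)$. Prune it as follows. Below a node in $\hat Q^j$, keep
  the children whose location occurs in its transition formula. Below a
  node in $Q^j$, keep the children in $Q^j$. After forgetting the copies,
  what remains is a run of $\Aa$.

  Its nodes in $\hat Q^j$ form a finitely branching tree with no infinite
  branch, so they are finitely many by K\"onig's lemma. Hence, at every
  sufficiently large depth, all nodes are in $Q^j$ and have passed through
  $F$ after the root. From each of them, $\Aa_n$ accepts the rest of $w$,
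  by the unpruned run.

  Similarly, in an accepting run from a $\Bb$-state of $C$, all nodes of
  sufficiently large depth have passed through an accepting location after
  the root. Cut all these runs at one large depth, with timestamp at least
  $1$. This gives a round from $C$ to a $j$-good configuration, so
  $C\in W_{j+1}$.

  If a word belonged to $L(\Aa_n)\cap L(\Bb)$, then $C_{\mathrm{init}}$
  would be $n$-good, and hence in $W_n$. So $\Aa'=\Aa_n$ is as
  required.\qed
\end{proof}

\begin{corollary}
  A language of non-Zeno infinite timed words is accepted by a TOCATA iff
  both it and its complement are accepted by B\"uchi OCATA.
\end{corollary}
\begin{proof}
  One direction is the complementation of TOCATA in \cite{BEG14}. For the
  other, apply Theorem~\ref{thm:sep} to automata for the language and its
  complement.\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACG25} S.~Akshay, P.~Contractor, P.~Gastin, R.~Govind,
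  B.~Srivathsan. TEMPORA: efficient verification of metric temporal
  properties with past in pointwise semantics. arXiv:2510.14699, 2025.

\bibitem{AD94} R.~Alur, D.~Dill. A theory of timed automata.
  \emph{Theor. Comput. Sci.} 126(2), 1994.

\bibitem{AFH96} R.~Alur, T.~Feder, T.~Henzinger. The benefits of relaxing
  punctuality. \emph{J. ACM} 43(1), 1996.

\bibitem{AFH99} R.~Alur, L.~Fix, T.~Henzinger. Event-clock automata: a
  determinizable class of timed automata. \emph{Theor. Comput. Sci.} 211,
  1999.

\bibitem{AH92} R.~Alur, T.~Henzinger. Back to the future: towards a theory
  of timed regular languages. \emph{FOCS}, 1992.

\bibitem{BK98} F.~Bacchus, F.~Kabanza. Planning for temporally extended
  goals. \emph{Ann. Math. Artif. Intell.} 22, 1998.

\bibitem{BL12} M.~Boja\'nczyk, S.~Lasota. A machine-independent
  characterization of timed languages. \emph{ICALP}, 2012.

\bibitem{BSV26} P.~Bouyer, B.~Srivathsan, V.~Vishwanath. A simple
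  obligation to metric interval temporal logic. arXiv:2607.13598, 2026.

\bibitem{BEG13} T.~Brihaye, M.~Esti\'evenart, G.~Geeraerts. On MITL and
  alternating timed automata. \emph{FORMATS}, 2013.

\bibitem{BEG14} T.~Brihaye, M.~Esti\'evenart, G.~Geeraerts. On MITL and
  alternating timed automata over infinite words. \emph{FORMATS}, 2014.
  Extended version on arXiv, June 2014.

\bibitem{CLP22} L.~Clemente, S.~Lasota, R.~Pi\'orkowski. Determinisability
  of register and timed automata. \emph{Log. Methods Comput. Sci.} 18(2),
  2022.

\bibitem{DL09} S.~Demri, R.~Lazi\'c. LTL with the freeze quantifier and
  register automata. \emph{ACM Trans. Comput. Log.} 10(3), 2009.

\bibitem{F18} T.~Ferr\`ere. The compound interest in relaxing punctuality.
  \emph{FM}, 2018.

\bibitem{HRS98} T.~Henzinger, J.-F.~Raskin, P.-Y.~Schobbens. The regular
  real-time languages. \emph{ICALP}, 1998.

\bibitem{H52} G.~Higman. Ordering by divisibility in abstract algebras.
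  \emph{Proc. London Math. Soc.} (3) 2, 1952.

\bibitem{HR08} Y.~Hirshfeld, A.~Rabinovich. Decidable metric logics.
  \emph{Inf. Comput.} 206(12), 2008.

\bibitem{Ho19} H.-M.~Ho. Revisiting timed logics with automata modalities.
  \emph{HSCC}, 2019. arXiv:1812.10146.

\bibitem{K95} A.~Kechris. \emph{Classical Descriptive Set Theory}.
  Springer, 1995.

\bibitem{KMP18} S.~N.~Krishna, K.~Madnani, P.~Pandya. B\"uchi-Kamp theorems
  for 1-clock ATA. arXiv:1802.02514, 2018.

\bibitem{KV99} O.~Kupferman, M.~Vardi. The weakness of
  self-complementation. \emph{STACS}, 1999.

\bibitem{LW08} S.~Lasota, I.~Walukiewicz. Alternating timed automata.
  \emph{ACM Trans. Comput. Log.} 9(2), 2008.

\bibitem{L69} P.~Lindstr\"om. On extensions of elementary logic.
  \emph{Theoria} 35, 1969.

\bibitem{MNP05} O.~Maler, D.~Ni\v{c}kovi\'c, A.~Pnueli. Real time temporal
  logic: past, present, future. \emph{FORMATS}, 2005.

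\bibitem{OW07} J.~Ouaknine, J.~Worrell. On the decidability and complexity
  of metric temporal logic over finite words. \emph{Log. Methods Comput.
    Sci.} 3(1), 2007.

\bibitem{R70} M.~Rabin. Weakly definable relations and special automata. In
  \emph{Mathematical Logic and Foundations of Set Theory}. North-Holland,
  1970.

\bibitem{W94} T.~Wilke. Specifying timed state sequences in powerful
  decidable logics and timed automata. \emph{FTRTFT}, 1994.

\end{thebibliography}

\end{document}
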